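# Necessary and Sufficient Conditions for Regular Lexicographic Variational Inequalities to Be Solvable on All Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level lexicographic equilibrium problems in Banach spaces whose first level is a variational inequality with a $C^1$ operator $F$ and whose second level satisfies Ky Fan's hypotheses. Under smoothness and nondegeneracy assumptions, the latter generic in $\mathbb R^n$ for $n\ge2$, such a problem is solvable on every compact convex set if and only if $F$ has no improvement cycle. If the data are defined on the whole space, it suffices to test convex polygons. On a proper convex domain in $\mathbb R^n$, testing all sets of dimension less than $n$ may not suffice. In reflexive spaces, under weak upper semicontinuity, the same criterion decides whether a coercivity condition of Konnov–Dyabilkin type guarantees solutions on closed convex sets, bounded or not.

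**2020 Mathematics Subject Classifications:** 90C33, 47J20, 49J40

**Key Words and Phrases:** Lexicographic equilibrium problems, variational inequalities, acyclicity, coercivity condition, existence results

## 1. Introduction

Existence theorems for equilibrium problems usually combine a result for bounded sets with a coercivity condition. Allevi, Konnov and Rocco [1] separated these two steps for set-valued vector problems. In their scheme, a coercivity condition originating in [17] yields a solution on an unbounded set, provided that the problem is solvable on all its bounded closed convex subsets. The application they propose is the lexicographic order. For this order, however, solvability on bounded sets is the main difficulty.

Let $X$ be a real Banach space, $\Omega\subseteq X$ a nonempty open convex set and $m\ge2$. Let $\Phi=(f_1,\dots,f_m):\Omega\times\Omega\to\mathbb R^m$ satisfy $\Phi(x,x)=0$. The cone $C_{lex}$ consists of $0$ and the vectors whose first nonzero coordinate is positive. Given a nonempty convex set $K\subseteq\Omega$, we seek $\bar x\in K$ such that

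$$\text{(LEP)}\qquad \Phi(\bar x,y)\in C_{lex},\quad\forall y\in K,$$

and denote the solution set by $S_K$. We treat the case in which the first level is a variational inequality, $f_1(x,y)=\langle F(x),y-x\rangle$.

Continuity and monotonicity do not guarantee a solution. For instance, $\Phi(x,y)=(x(y-x),\,y-x)$ has none on $[-1,1]$. The corresponding failure of the minimax theorem was observed by Fishburn [10]. Lexicographic equilibrium problems were studied by Konnov [16], and Bianchi, Konnov and Pini [3, 4] obtained sufficient conditions for existence from an associated sequential problem.

Our purpose is to determine exactly when the bounded solvability required in [1] holds. Suppose that $m=2$, that $\Phi$ is regular (Definition 1) and that $f_2$ satisfies Ky Fan's hypotheses. We prove the following.

- (LEP) is solvable on all compact convex subsets of $\Omega$ if and only if there are no points $x_1,\dots,x_\ell,x_{\ell+1}=x_1$ with $\langle F(x_i),x_{i+1}-x_i\rangle<0$ for every $i$ (Theorem 2). In separable spaces this means that $F$ has a quasi*concave* potential. The criterion does not involve the second level.
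- In reflexive spaces, under weak upper semicontinuity, the same criterion decides whether coercivity guarantees a solution (Corollary 1).
- If $\Omega=X$, solvability on convex polygons implies solvability on all compact convex sets, whatever the dimension of $X$ (Theorem 3).

For $m\ge3$ we obtain an exact reduction to the lower levels (Theorem 1). We do not treat first levels that are nonlinear in $y$.

The closest result of this type that we know is John's characterization of proper quasimonotonicity by the solvability of scalar Minty inequalities on all compact convex sets [14]. Our criterion is cyclic quasimonotonicity [7] of $-F$. Its relation to integrability is classical in revealed preference theory [6, 13]. Theorem 3 does not follow from the local integrability conditions alone, as Example 2 shows.

## 2. Preliminaries

We first state the assumptions on the data.

**Definition 1.** *The bifunction $\Phi$ is* regular *if:*

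*(A1) $f_1(x,y)=\langle F(x),y-x\rangle$, where $F:\Omega\to X^*$ is of class $C^1$;*

*(A2) $f_2(x,\cdot)$ has a Gateaux derivative $G(x)\in X^*$ at $x$, the map $G$ is continuous, and $F(x),G(x)$ are linearly independent on a dense subset of $\Omega$;*

*(A3) either $F$ has no zeros, or $\dim X<\infty$ and, at every zero $z$ of $F$, $DF(z)$ is invertible and $G(z)\ne0$.*

**Remark 1.** Let $X=\mathbb R^n$, $n\ge2$, let $F$ be $C^1$ and let $G$ be continuous. For almost every $a$, the zeros of $F+a$ are nondegenerate by Sard's theorem, hence countable. Then $F+a$ and $G+b$ satisfy (A2) and (A3) for all $b$ outside countably many lines. In this sense the nondegeneracy assumptions are generic.

**Remark 2.** For regular $\Phi$, the closedness assumption (iii) of [1, Corollary 2] fails on every set with nonempty interior. Take an interior point $x$ and a vector $d\in\ker F(x)$ with $\langle G(x),d\rangle<0$, and let $y=x+td$ with $t>0$ small. Then $\Phi(x,y)\notin C_{lex}$. But $f_1(\cdot,y)$ vanishes at $x$ with derivative $-F(x)+O(t)\neq0$, so $\Phi(x',y)\in C_{lex}$ at points $x'$ arbitrarily near $x$.

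**Definition 2.** *For $x,y\in\Omega$, write $x\to y$ if $\langle F(x),y-x\rangle<0$. A* chain *is a sequence $x_1\to\dots\to x_{\ell+1}$ with $\ell\ge1$. It is a* cycle *if $x_{\ell+1}=x_1$, and* planar *if it lies in a two-dimensional affine subspace. The map $F$ is* acyclic *if it has no cycle.*

A *polygon* is the convex hull of finitely many coplanar points. We will often use the following consequence of uniform continuity. If $c$ is a $C^1$ curve on a compact interval and $\langle F(c),c'\rangle<0$, then the points of any sufficiently fine subdivision of $c$ form a chain.

We call $g$ a *Ky Fan bifunction* if $g(x,x)=0$, $g(x,\cdot)$ is convex and $g(\cdot,y)$ is upper semicontinuous. Fan's inequality [9] states that if these properties hold on a nonempty compact convex subset $Z$ of a Hausdorff topological vector space, then some $\bar x\in Z$ satisfies $g(\bar x,y)\ge0$ for all $y\in Z$.

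The first lemma is a general position result.

**Lemma 1.** *Let $\Phi$ be regular and $k\ge1$. Let $O_k$ be the set of $v=(v_0,\dots,v_k)\in\Omega^{k+1}$ such that at no point $x\in\operatorname{conv}\{v_0,\dots,v_k\}$ do both $F(x)$ and $G(x)$ vanish on all the vectors $v_i-v_0$. Then $O_k$ is open and dense in $\Omega^{k+1}$.*

*Proof.* Openness follows from compactness of the standard simplex $\Delta\subset\mathbb R^k$. If $k\ge\dim X$, the tuples whose differences span $X$ are dense, and they belong to $O_k$ by (A3).

Let $k<\dim X$. By (A3), a small translation moves any $k$-simplex off the zeros of $F$. It therefore suffices to approximate a tuple $\bar v$ whose convex hull contains no zero. Put

$$x(\lambda,v)=v_0+\sum_{j=1}^k\lambda_j(v_j-v_0),\qquad \Psi(\lambda,v)=\big(\langle F(x(\lambda,v)),v_i-v_0\rangle\big)_{i=1}^k .$$

By compactness there is a finite-dimensional subspace $W$ such that $F(x(\lambda,v))|_W\ne0$ near $\Delta\times\{\bar v\}$. For $w\in W$, $a\in\mathbb R^k$ and $a_0=0$, the variation $\delta v_i=(a_i-\sum_j\lambda_ja_j)w$ leaves $x(\lambda,v)$ fixed and changes $\Psi$ by $\langle F(x),w\rangle a$. Thus $\Psi$ is a submersion near $\Delta\times\{\bar v\}$ in $\mathbb R^k\times(\bar v+W^{k+1})$.

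The projection of its zero set to $\bar v+W^{k+1}$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem, after an arbitrarily small change of $\bar v$, all zeros of $\Psi(\cdot,\bar v)$ in $\Delta$ are nondegenerate, hence finite in number. The implicit function theorem gives a neighbourhood $O$ of $\bar v$ in $\Omega^{k+1}$ and finitely many open sets $D_j\subset\mathbb R^k$ with the following properties. For $v\in O$, each $D_j$ contains exactly one zero $\lambda^j(v)$ of $\Psi(\cdot,v)$. These zeros depend continuously on $v$, include all zeros in $\Delta$, and satisfy $F(x(\lambda^j(v),v))\ne0$.

Let $O^j$ be the open set of $v\in O$ for which $G(x(\lambda^j(v),v))$ does not vanish on all the $v_i-v_0$. It remains to show that $O^j$ is dense in $O$. Fix $v\in O$ and put $\lambda=\lambda^j(v)$. Choose $x'$ near $x(\lambda,v)$ with $F(x'),G(x')$ independent. Then choose $e_i\in\ker F(x')$ near $v_i-v_0$, with $\langle G(x'),e_1\rangle\ne0$. The tuple

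$$v'_0=x'-\sum_i\lambda_ie_i,\qquad v_i'=v_0'+e_i$$

is near $v$ and satisfies $\Psi(\lambda,v')=0$. Hence $\lambda^j(v')=\lambda$ and $v'\in O^j$. □

The next lemma collects local consequences of acyclicity. Part (i) corresponds to the classical integrability conditions [6, 13], and (ii) to the differential criterion for pseudomonotonicity in [5].

**Lemma 2.** *Let $\Phi$ be regular and suppose that $F$ has no planar cycle. Then:*

*(i) for each $x$, the form $B(h,k)=\langle DF(x)h,k\rangle$ is symmetric and negative semidefinite on $\ker F(x)$;*

*(ii) if $\langle F(x),d\rangle<0$, then $\langle F(x+td),d\rangle<0$ whenever $t\ge0$ and $x+td\in\Omega$;*

*(iii) if $F(z)=0$, then $DF(z)$ is symmetric and negative definite, and $\langle F(x),x-z\rangle<0$ for all $x\ne z$. In particular, $F$ has at most one zero.*

*Proof.* (i) For $h,k\in\ker F(x)$ we have

$$\langle F(x+th),t(k-h)\rangle=t^2B(h,k-h)+o(t^2).$$

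Hence no subspace of $\ker F(x)$ of dimension at most two contains a closed sequence with $B(h_i,h_{i+1}-h_i)<0$ for all $i$. The sequence $h,-h,h$ gives $B(h,h)\le0$.

Suppose that $B$ is not symmetric on some two-dimensional subspace. Choose a basis $e_1,e_2$ of it in which the symmetric part is diagonal, with entries $s_1,s_2\le0$. Let $\kappa\ne0$ be the value of the skew part at $(e_1,e_2)$. By rescaling the basis we may assume that $\kappa<0$ and $|s_1-s_2|<|\kappa|$: if both $s_i$ are nonzero, make them equal, and if $s_i=0$, lengthen $e_i$. Along $h(t)=e_1\cos t+e_2\sin t$ we then have

$$B(h,h')=\kappa+(s_2-s_1)\sin t\cos t<0.$$

A fine subdivision of this ellipse is a forbidden sequence.

At a zero of $F$, (i) and (A3) show that $DF$ is negative definite.

(ii) Suppose that $q(t)=\langle F(x+td),d\rangle$ has a first zero $t_0>0$. If $F(x+t_0d)=0$, then $q'(t_0)<0$, which is impossible at a first zero. Otherwise choose $w\notin\ker F(x+t_0d)$. For $t$ near $t_0$, apply (i) to

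$$d-\frac{q(t)}{\langle F(x+td),w\rangle}\,w\in\ker F(x+td).$$

This gives $q'\le C|q|=-Cq$ just before $t_0$, for some constant $C$. So $e^{Ct}q(t)$ is negative and nonincreasing there, a contradiction.

(iii) For $d\ne0$ we have $\langle F(z+td),d\rangle<0$ for small $t>0$. Now apply (ii). □

## 3. Existence Results on Bounded and Unbounded Sets

The goal of this section is to show that acyclicity is the exact condition for solvability. We begin by turning a cycle into a feasible set with no solution.

**Lemma 3.** *Let $\Phi$ be regular. If $F$ has a cycle in an affine subspace of dimension $d$, then $S_K=\emptyset$ for some polytope $K\subset\Omega$ of dimension at most $d$.*

*Proof.* Write the points of the cycle as $a(p_1),\dots,a(p_\ell)$, where $p_i\in\mathbb R^d$ and $a:\mathbb R^d\to X$ is affine. They remain a cycle under small changes of $a$. For each affinely independent subfamily $p_{i_0},\dots,p_{i_k}$ with $k\ge1$, the map $a\mapsto(a(p_{i_0}),\dots,a(p_{i_k}))$ is linear, continuous and surjective, hence open. By Lemma 1 we may assume that each of these finitely many tuples lies in the corresponding $O_k$.

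Let $K=\operatorname{conv}\{a(p_i)\}$ and suppose that $x\in S_K$. The point $x$ is not one of the $a(p_i)$, since each of them is improved by its successor. By Carathéodory's theorem, $x$ is a convex combination with positive weights of one of the tuples $v\in O_k$ above. Thus $x\pm t(v_i-v_0)\in K$ for small $t$.

The first level of (LEP) gives $\langle F(x),v_i-v_0\rangle=0$. The second then gives $f_2(x,x\pm t(v_i-v_0))\ge0$, so $\langle G(x),v_i-v_0\rangle=0$ for all $i$. This contradicts $v\in O_k$. □

In the other direction, acyclicity produces a convex set of first-level solutions that contains all their ties. The compactness argument is Bergstrom's [2]. It is applied here to chains that may leave the feasible set.

**Lemma 4.** *Let $\Phi$ be regular and $F$ acyclic. Let $K\subset\Omega$ be nonempty, convex and weakly compact, and let $f_1(\cdot,y)$ be weakly upper semicontinuous on $K$ for every $y\in\Omega$. Then there is a nonempty closed convex set $Z\subseteq K$ such that, for all $x\in Z$,*

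$$f_1(x,y)=0\quad\forall y\in Z,\qquad f_1(x,y)>0\quad\forall y\in K\setminus Z. \tag{1}$$

The semicontinuity assumption is automatic when $K$ is norm compact.

*Proof.* We may assume that $K$ is not a singleton. Write $x\prec y$ if some chain in $\Omega$ leads from $x$ to $y$. This relation is irreflexive and transitive. Each set $U_y=\{x\in K:x\prec y\}$ is weakly open in $K$, being a union of sets $\{x\in K:x\to w\}$.

If $F$ has a zero $z$, we also declare $z\prec y$ for all $y\ne z$. By Lemma 2(iii) no chain ends at $z$, so the relation remains irreflexive and transitive. To see that $U_y$ remains open, choose Euclidean coordinates with $z=0$ and $F(x)=-x+o(|x|)$. For small $x\ne0$, we have $x\to x'$ whenever $|x'|=3|x|$ and the angle between $x$ and $x'$ is at most $\pi/3$. Since $\dim X\ge2$ by (A2), three such steps lead to $ty$ with $t=27|x|/|y|$. Also $ty\to y$ for small $t$. Thus $x\prec y$ for all $x$ near $z$.

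No finite family $U_{y_1},\dots,U_{y_s}$ with $y_j\in K$ covers $K$, because it misses a $\prec$-maximal element of $\{y_1,\dots,y_s\}$. By compactness, some $x_0\in K$ precedes no point of $K$. In particular, $F(x_0)\ne0$ and $f_1(x_0,\cdot)\ge0$ on $K$. Put $Z=\{y\in K:f_1(x_0,y)=0\}$. By Lemma 2(iii), $Z$ contains no zero of $F$.

For any $x,y\in\Omega$ at which $F$ is nonzero,

$$f_1(x,y)=0\ \text{ and }\ F(y)\notin\,]0,+\infty[\,F(x)\quad\Longrightarrow\quad x\prec y. \tag{2}$$

Indeed, there is $w$ with $\langle F(x),w\rangle<0<\langle F(y),w\rangle$, and then $x\to y+tw\to y$ for small $t>0$.

By (2), $F(x)$ is a positive multiple of $F(x_0)$ for each $x\in Z$. Hence $f_1(x,\cdot)$ is a positive multiple of $f_1(x_0,\cdot)$, which proves (1). □

Acyclicity can also be expressed by a potential. The use of an order extension for this purpose goes back to Richter [18].

**Lemma 5.** *Let $X$ be separable. A map $F:\Omega\to X^*$ is acyclic if and only if there is a quasiconcave function $u:\Omega\to\mathbb R$ such that*

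$$\langle F(x),y-x\rangle<0\quad\Longrightarrow\quad u(y)<u(x). \tag{3}$$

*Proof.* Clearly (3) excludes cycles. Conversely, Szpilrajn's extension theorem gives a linear order on $\Omega$ in which $x\to y$ implies $x<y$. The sets $C_x=\overline{\operatorname{conv}}\{y:y\le x\}$ are nested, and $\langle F(x),\cdot-x\rangle\ge0$ on $C_x$.

Let $D_x$ be the intersection of all the sets $C_z$ that contain $x$. The sets $D_x$ are closed, convex and nested. For $y\in\Omega$, we have $y\in D_x$ if and only if $D_y\subseteq D_x$. With $(q_j)$ dense in $X$, define

$$u(x)=\sum_{j\ge1}2^{-j}\min\{1,\operatorname{dist}(q_j,D_x)\}.$$

Then $\{y:u(y)\ge u(x)\}=D_x\cap\Omega\subseteq C_x$. This gives both quasiconcavity and (3). □

**Remark 3.** This proof uses no regularity and applies equally to set-valued maps. After a change of signs, it provides the potential asked for in [8, Problem 1.1], which is constructed there for locally Lipschitz nonvanishing maps and in dimension one.

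Call a convex set *flat* if $f_1$ vanishes at all pairs of its points. All feasible sets below are nonempty.

**Theorem 1.** *Let $\Phi$ be regular and $m\ge2$. Then $S_K\ne\emptyset$ for every compact convex $K\subset\Omega$ if and only if $F$ is acyclic and the lexicographic problem for $(f_2,\dots,f_m)$ is solvable on every flat compact convex subset of $\Omega$.*

*Proof.* Acyclicity is necessary by Lemma 3. The second condition is necessary because the two problems coincide on flat sets. Conversely, given $K$, the set $Z$ of Lemma 4 is flat, compact and convex. By (1), any solution for $(f_2,\dots,f_m)$ on $Z$ belongs to $S_K$. □

For two levels, Fan's inequality disposes of the flat sets.

**Theorem 2.** *Let $m=2$, let $\Phi$ be regular and let $f_2$ be a Ky Fan bifunction. The following are equivalent:*

*(a) $S_K\ne\emptyset$ for every compact convex $K\subset\Omega$;*

*(b) $S_K\neq\emptyset$ for every polytope $K\subset\Omega$;*

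*(c) $F$ is acyclic;*

*(d) statement (a) holds with $f_2$ replaced by any Ky Fan bifunction.*

*If $X$ is separable, they are also equivalent to:*

*(e) some quasiconcave function $u$ satisfies (3).*

*Proof.* The implications (d)⇒(a)⇒(b) are trivial, and (b)⇒(c) is Lemma 3. For (c)⇒(d), apply Fan's inequality to the second level on the set $Z$ of Lemma 4. Lemma 5 gives (c)⇔(e). □

We turn to closed convex sets $K$ that may be unbounded. For $\mu:X\to\mathbb R$, write $W_r=\{x\in K:\mu(x)\le r\}$. We use the following form of the coercivity condition of [1, 17].

**(G)** *There are a convex lower semicontinuous function $\mu$ and numbers $r<\varrho$ such that $W_\varrho$ is nonempty and bounded, and the following holds. Whenever $x\in K\setminus W_r$ satisfies $\Phi(x,y)\in C_{lex}$ for all $y\in W_r$, some $z\in K$ satisfies $\mu(z)<\mu(x)$ and $\Phi(x,z)\in-C_{lex}$.*

**Remark 4.** We require a bounded level set above $r$ explicitly. In infinite dimensions, one nonempty bounded level set does not make the others bounded, as $\mu(x)=\sum_j x_j^2/j$ on $\ell^2$ shows.

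**Corollary 1.** *Under the assumptions of Theorem 2, let $X$ be reflexive. Suppose that $f_1(\cdot,y)$ and $f_2(\cdot,y)$ are weakly upper semicontinuous on bounded closed convex subsets of $\Omega$, for every $y\in\Omega$. Then $F$ is acyclic if and only if $S_K\ne\emptyset$ for every closed convex subset $K$ of $X$ that lies in $\Omega$ and satisfies **(G)**.*

*Proof.* Compact sets satisfy (G) with $\mu=0$, $r=0$ and $\varrho=1$, so acyclicity is necessary.

Conversely, Lemma 4 and Fan's inequality in the weak topology give $\bar x\in S_{W_\varrho}$. We conclude as in [1]. There is $z\in K$ with $\mu(z)<\varrho$ and $\Phi(\bar x,z)\in-C_{lex}$: take $z=\bar x$ if $\bar x\in W_r$, and use (G) otherwise. Suppose that $\Phi(\bar x,y)\notin C_{lex}$ for some $y\in K$. For small $t>0$, the point $y_t=(1-t)z+ty$ lies in $W_\varrho$, and componentwise

$$\Phi(\bar x,y_t)\le(1-t)\Phi(\bar x,z)+t\Phi(\bar x,y).$$

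The right side is lexicographically negative, hence so is the left. This contradicts $\bar x\in S_{W_\varrho}$. □

## 4. Existence Results from Solvability on Polygons

The goal of this section is to prove that, on the whole space, the existence of a cycle forces the existence of a planar cycle. This is trivial in dimension two. For the two lemmas below, assume that $\Omega=X$, $\dim X\ge3$, $\Phi$ is regular and $F$ has no planar cycle.

Let $M$ be a finite-dimensional subspace of dimension at least two, with $M=X$ if $F$ has a zero. Give $M$ a Euclidean structure and let $F_M(x)\in M$ represent $F(x)|_M$. On $M_0=\{x\in M:F_M(x)\ne0\}$, put $\nu=-F_M/|F_M|$.

We use the Frobenius theorem [11, Chapter VI] in the following form. If $\alpha$ is a nowhere zero $C^1$ one-form on an open subset of $\mathbb R^n$ and $d\alpha$ vanishes on $\ker\alpha$, then locally $d\varphi=\lambda\alpha$ for some $C^1$ function $\varphi$ and some continuous $\lambda>0$. We call $\varphi$ a *first integral*.

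By Lemma 2(i), this applies to $F_M$ on $M_0$. The local level sets join into connected immersed $C^2$ hypersurfaces, the *leaves*. A piecewise $C^1$ curve is *tangent* if $\langle F(c),c'\rangle=0$, and a tangent curve in $M_0$ stays in one leaf. On the tangent spaces of the leaves, $D\nu$ is symmetric and positive semidefinite.

**Lemma 6.** *Every leaf $L$ is complete: each $C^1$ curve $c:[0,1[\,\to L$ of finite length converges in $L$.*

*Proof.* The curve has a limit $z\in M$. If $z\in M_0$, a first integral near $z$ is constant on the tail of $c$, so $c$ converges to $z$ in $L$. It remains to exclude $F_M(z)=0$.

Suppose first that $F_M(z)=0$ but $F(z)\ne0$. Enlarge $M$ by a vector outside $\ker F(z)$, and take a first integral $\varphi$ near $z$ in the enlarged space. For $d\in M$ and $t>0$ we have $\langle F(z+td),d\rangle\le0$, since otherwise Lemma 2(ii) in the direction $-d$ would give $\langle F(z),d\rangle>0$. Thus $\varphi\le\varphi(z)$ on $M$ near $z$. Equality holds on the tail of $c$, so $F_M$ vanishes there, a contradiction.

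Suppose now that $F(z)=0$. Choose coordinates with $z=0$ and $F(x)=-x+o(|x|)$. Near $0$, a curve $e^s\theta$ with $|\theta|=1$ is tangent exactly when $s'=\eta(s,\theta)\cdot\theta'$, where $\eta\to0$ uniformly as $s\to-\infty$. Hence, if $x=e^s\theta_0$ is small enough, every half great circle from $\theta_0$ to $-\theta_0$ lifts to a tangent curve that starts at $x$ and stays near $0$.

These half circles form a connected family, since $\dim X\ge3$. By homotopy invariance of holonomy, their lifts have the same end point. The union of the lifts is therefore a radial graph over the sphere. It is compact and open in the leaf through $x$, so it is the whole leaf. Thus all leaves passing near $z$ are compact, and $c$ cannot converge to $z$. □

The next lemma is a form of the convexity theorems of van Heijenoort [12], Sacksteder [19] and Jonker and Norman [15]. We include a direct proof.

**Lemma 7.** *Let $L$ be a leaf whose normals do not lie in a two-dimensional subspace. Then there are no $x,x'\in L$ with $x\to x'$.*

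*Proof.* Put $P_x=\{y\in M:\nu(x)\cdot(y-x)>0\}$, and define $e:L\times\,]0,+\infty[\,\to M$ by $e(x,\rho)=x+\rho\nu(x)$. Its differential

$$(\xi,\tau)\mapsto(I+\rho D\nu)\xi+\tau\nu$$

does not decrease lengths, so $e$ is a local diffeomorphism. A segment of length less than $R$ starting at $e(x,R)$ lifts to a path starting at $(x,R)$. Indeed, $\rho$ stays bounded away from zero along the lift, and $L$ is complete.

These lifts define a continuous right inverse of $e$ on the open ball with centre $e(x,R)$ and radius $R$. Two continuous right inverses on a connected set coincide if they coincide at one point. As $R\to\infty$ the balls increase to $P_x$, so we obtain a continuous right inverse $\sigma_x$ on $P_x$ with $\sigma_x(x+\rho\nu(x))=(x,\rho)$.

Say that $x$ and $x'$ *agree* if $\nu(x')\ne-\nu(x)$ and $\sigma_x=\sigma_{x'}$ on the nonempty convex set $P_x\cap P_{x'}$. It is enough to check equality at one point. We record three facts.

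(α) *If $x$ and $x'$ agree, then $x'\notin P_x$.* Otherwise $\sigma_x(x'+\rho\nu(x'))=(x',\rho)$ for small $\rho$, and the second coordinate of $\sigma_x(x')$ would be zero.

(β) *If $a$ agrees with $x$ and $x'$, $\nu(x')\ne-\nu(x)$ and $\nu(a)\notin\operatorname{span}\{\nu(x),\nu(x')\}$, then $x$ and $x'$ agree.* Indeed, some vector has positive product with all three normals, so $P_a\cap P_x\cap P_{x'}\ne\emptyset$.

(γ) *Agreement with a fixed $a$ is locally constant on $\{x\in L:\nu(x)\ne-\nu(a)\}$.* Indeed, $\sigma_x$ inverts $e$ near $(x,1)$, so $x$ agrees with all nearby $x'$. Moreover, a fixed point of $P_a\cap P_x$ belongs to $P_{x'}$ for $x'$ near $x$.

Take a path in $L$ whose normals span at least three dimensions. Divide it into consecutive closed arcs on each of which $\nu$ has oscillation less than $1/2$. After merging arcs on which $\nu$ is constant with their neighbours, the normals on each arc span at least two dimensions. By (γ), all points on one arc, or on two consecutive arcs, agree with each other. If the normals on every such set spanned only a plane, all these planes would coincide. Hence there are pairwise agreeing points $a_1,a_2,a_3$ with linearly independent normals.

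Let $L^*$ be the set of $x\in L$ that agree with every $a_i$ for which $\nu(x)\ne-\nu(a_i)$. It contains $a_1$ and is closed by (γ). It is also open. By (γ), this needs checking only at a point $x\in L^*$ with, say, $\nu(x)=-\nu(a_1)$. Points $x'$ near $x$ agree with $a_2$ and $a_3$. The span of $\nu(x')$ and $\nu(a_1)$ misses $\nu(a_2)$ or $\nu(a_3)$, so by (β) the point $x'$ agrees with $a_1$ unless $\nu(x')=-\nu(a_1)$. Therefore $L^*=L$.

Finally, suppose that $x\to x'$ with $x,x'\in L$. Lemma 2(ii) excludes $\nu(x')=-\nu(x)$. Some $\nu(a_i)$ lies outside the span of $\nu(x)$ and $\nu(x')$, and this $a_i$ agrees with both points. By (β), $x$ and $x'$ agree, which contradicts (α). □

**Theorem 3.** *Let $\Omega=X$ and let $\Phi$ be regular. If $S_K\ne\emptyset$ for every polygon $K$, then $F$ is acyclic. In particular, if $m=2$ and $f_2$ is a Ky Fan bifunction, solvability on all polygons implies solvability on all compact convex subsets of $X$.*

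*Proof.* By Lemma 3 there is no planar cycle, so we may assume that $\dim X\ge3$. Suppose that there is a cycle, and let $\gamma:[0,1]\to X$ be the closed piecewise affine curve through its points. By Lemma 2(ii), $\langle F(\gamma),\gamma'\rangle<0$ on every closed edge.

*Step 1: some leaf contains points $x\to x'$.* We follow the leaves on a cone over $\gamma$, in the spirit of Haefliger's argument on closed transversals.

If $F$ has a zero, call it $p$ and let $M=X$. Otherwise choose $M\supset\gamma$ so that $F_M\ne0$ on $\operatorname{conv}\gamma$, and hence on a compact convex neighbourhood $Q$ of it in $M$. Fan's inequality for $-f_1$ gives $p\in Q$ with $f_1(p,\cdot)\le0$ on $Q$, and the inequality is strict in the interior of $Q$.

Put $c(t,s)=p+s(\gamma(t)-p)$. In both cases, Lemma 2 gives $\langle F(c(t,s)),\gamma(t)-p\rangle<0$ for $s>0$. Solve, edge by edge,

$$s'=-s\,\frac{\langle F(c(t,s)),\gamma'(t)\rangle}{\langle F(c(t,s)),\gamma(t)-p\rangle},\qquad s(0)=1.$$

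The quotient is positive at $s=1$, and it is bounded for $0<s\le1$. Boundedness follows from compactness if $F(p)\neq0$. If $F(p)=0$, the numerator is $O(s)$ and the denominator is at most $-\delta s$ for some $\delta>0$.

Therefore $0<s(t)<1$ on $]0,1]$. The curve $t\mapsto c(t,s(t))$ is tangent and lies in $M_0$, hence in one leaf $L$. It joins $x'=\gamma(0)$ to $x=p+s(1)(x'-p)$, and $x\to x'$.

*Step 2: projection to a plane.* By Lemma 7, the normals of $L$ lie in a two-dimensional subspace $V\subseteq M$. Each constant vector in $V^\perp$ is tangent to $L$ everywhere. By Lemma 6, translation by such a vector is a diffeomorphism of $L$, and so it preserves tangent hyperplanes.

Consequently, the orthogonal projection of the curve from Step 1 onto $\Pi=x+V$ is a tangent curve $\bar c$ in $L$, along which $F|_V\ne0$. It joins the projection $\bar x'$ of $x'$ to $x$. Since $\nu(x)\in V$, we have $x\to\bar x'$.

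*Step 3: a planar cycle.* Let $R$ be the set of end points of chains in $\Pi$ that start at $x$. It is open in $\Pi$ and contains $\bar x'$. Near any point of $\bar c$, choose a $C^1$ chart of $\Pi$ onto an open square whose first coordinate $\varphi$ is a first integral of $F|_V$.

If a point $y$ of this chart belongs to $R$, so does a nearby point $y'$ with $\varphi(y')>\varphi(y)$. Any point of the chart on the level of $y$ is reached from $y'$ by a coordinate segment on which $\varphi$ has negative derivative. Subdividing this segment shows that the point belongs to $R$.

Since $\varphi$ is locally constant along $\bar c$, membership of $\bar c(t)$ in $R$ is locally constant. Hence $x\in R$. This gives a planar cycle, a contradiction. The last assertion follows from Theorem 2. □

## 5. Applications and Examples

In this section $m=2$ and $f_2$ is a Ky Fan bifunction. We first show that a pseudomonotone first level on the whole space meets the criterion only when it amounts to a linear objective.

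**Corollary 2.** *Let $\Omega=X$, let $\Phi$ be regular, and let $F$ be pseudomonotone, that is, $f_1(x,y)\ge0$ implies $f_1(y,x)\le0$. Then (LEP) is solvable on all compact convex sets if and only if $F(x)=\lambda(x)c$ for a fixed nonzero $c\in X^*$ and a positive function $\lambda$.*

*Proof.* Such a map is acyclic, so Theorem 2 gives sufficiency. Conversely, let $F$ be acyclic. Pseudomonotonicity and Lemma 2(iii) exclude zeros. If $f_1(x,y)=0$, pseudomonotonicity and Lemma 2(ii) give $f_1(y,x)=0$. Applying (2) in both directions shows that $F(y)$ is a positive multiple of $F(x)$.

If $F(x)$ and $F(x')$ were independent, the hyperplanes $x+\ker F(x)$ and $x'+\ker F(x')$ would meet at a point where $F$ is proportional to both. So $F=\lambda c$, and $\lambda$ has constant sign by continuity. □

For affine operators the criterion is explicit, and (A3) is not needed.

**Corollary 3.** *Let $\Omega=\mathbb R^n$ and $F(x)=Ax+a$ with $\operatorname{rank}A\ge3$, and assume (A2). Then (LEP) is solvable on all compact convex s ets if and only if $A$ is symmetric and negative semidefinite.*

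*Proof.* Assume solvability. Lemmas 3 and 2(i), applied on small balls, show that $\langle Ah,k\rangle$ is symmetric and negative semidefinite on $F(x)^\perp$ whenever $F(x)\ne0$. For a dense set of pairs $(h,k)$, the vectors $A^Th$ and $A^Tk$ are independent. The equations $\langle F(x),h\rangle=\langle F(x),k\rangle=0$ then define an affine subspace of codimension two, which cannot consist of zeros of $F$. Continuity gives the assertion about $A$.

Conversely, let $x_0$ minimize $\frac12\langle Ax,x\rangle+\langle a,x\rangle$ on $K$. For $y\in K$,

$$f_1(x_0,y)\ge-\tfrac12\langle A(y-x_0),y-x_0\rangle\ge0.$$

If $f_1(x_0,y)=0$, it follows that $F(y)=F(x_0)$. Thus $Z=\{y\in K:f_1(x_0,y)=0\}$ satisfies (1), and Fan's inequality applies on $Z$. □

The following examples show the limits of the theorems. In the first three, $F$ has no zeros and $f_2(x,y)=\langle G,y-x\rangle$, with a constant $G$ chosen as in Remark 1. We denote by $J$ the rotation of $\mathbb R^2$ through $\pi/2$.

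**Example 1.** *The number of vertices in Theorem 3 cannot be bounded* (compare Shafer [20]). Given $N\ge2$, let $0<\kappa<1/(2N)$ and define $F(\xi,t)=(-\xi-\kappa J\xi,1)$ on $\mathbb R^2\times\mathbb R$. For a closed sequence of at most $N$ points, put $d_i=\xi_{i+1}-\xi_i$. Then

$$\sum_if_1(x_i,x_{i+1})=\tfrac12\sum_i|d_i|^2-\kappa\sum_iJ(\xi_i-\xi_1)\cdot d_i\ge\big(\tfrac12-\kappa N\big)\sum_i|d_i|^2 .$$

If all terms on the left are nonpositive, the $\xi_i$ coincide, and then so do the $t_i$. Hence among any $N$ or fewer distinct points there is one, $x$, with $f_1(x,y)>0$ for all the others. So (LEP) is solvable on every polytope with at most $N$ vertices. But $DF(0)$ is not symmetric on $\ker F(0)$, so Lemmas 2 and 3 give a polygon with no solution.

**Example 2.** *The local conditions of Lemma 2(i) are not sufficient, even on $\mathbb R^3$.* The example is modelled on Reeb's foliation. Let $b$ be smooth and nonincreasing, equal to $1$ near $0$, positive on $[0,1[$ and zero on $[1,+\infty[$. Let $c\ge0$ be smooth, not identically zero, and supported in $[2,3]$. Put

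$$F(\xi,t)=-\big(\xi+\varepsilon c(|\xi|)J\xi,\ b(|\xi|)\big).$$

For $|\xi|<1$, this is $-b$ times the gradient of the convex function $t+\int_0^{|\xi|}s\,ds/b(s)$. For $|\xi|\ge1$, the kernel of $F$ is spanned by the vertical vector and one horizontal vector. The form $DF$ vanishes there when either argument is vertical, and is negative on nonzero horizontal vectors if $\varepsilon>0$ is small. So the conclusion of Lemma 2(i) holds everywhere. Nevertheless, a fine subdivision of a horizontal circle $|\xi|=r$ with $c(r)>0$ is a cycle.

**Example 3.** *On a proper domain in $\mathbb R^n$, $n\ge3$, testing all dimensions below $n$ may not suffice.* Let $\gamma$ be a smooth simple closed curve on the unit sphere that lies in $\{x_n>1/2\}$ and in no hyperplane. Choose $\tau>0$ so that $\gamma$ lies in no $2\tau$-neighbourhood of a hyperplane. Let $\pi:U\to\gamma$ be a smooth retraction of an open neighbourhood of $\gamma$, with $|\pi(x)-x|<\tau$. Composing $\pi$ with a diffeomorphism $\gamma\to\mathbb R/\mathbb Z$ gives a map $\theta:U\to\mathbb R/\mathbb Z$.

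The set $\operatorname{conv}\gamma$ meets the sphere only in $\gamma$. Hence there are a bounded open convex set $\Omega\supset\operatorname{conv}\gamma$ and $r<1$ such that $0\notin\overline\Omega$ and $\overline\Omega\cap\{|x|\ge r\}\subset U$. Take a smooth function $b$ that is zero up to $r$ and positive beyond $r$, and set

$$F=-d|x|-\varepsilon b(|x|)\,d\theta,$$

with the second term equal to zero outside $U$.

For $\varepsilon=0$, the map $F$ has no zeros and $DF$ is negative definite on $\ker F$ throughout $\overline\Omega$. By compactness this remains true for small $\varepsilon>0$. The proof of Lemma 2(ii) uses nothing more, so its conclusion holds. A fine subdivision of $\gamma$, traversed so that $\theta$ increases, is a cycle.

Now let $c$ be the closed piecewise affine curve through any cycle. Then $\langle F(c),c'\rangle<0$ on its closed edges. The minimum of $|c|$ exceeds $r$, since otherwise $|c|$ would have a positive left derivative at a minimum point. Dividing by $b(|c|)$ and integrating gives $\oint_c d\theta>0$. So $\pi$ maps $c$ onto $\gamma$, and $c$ lies in no $\tau$-neighbourhood of a hyperplane.

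Apply Theorem 2 to the intersections of $\Omega$ with these neighbourhoods. It follows that $S_K\ne\emptyset$ for every compact convex $K\subset\Omega$ of dimension less than $n$. By Lemma 3, some polytope in $\Omega$ has no solution.

**Remark 5.** Neither the independence in (A2) nor assumption (A3) can be omitted from Theorem 2. If $f_2=0$, every continuous $F$ gives solutions on all compact convex sets. On the other hand, $F(x)=|x|^2e_1$ on $\mathbb R^2$ is acyclic and satisfies (A2) with $f_2(x,y)=\langle e_2-e_1,y-x\rangle$, yet there is no solution on $[0,e_1]$.

## References

[1] E. Allevi, I. V. Konnov and M. Rocco. Existence results for generalized vector equilibrium problems on unbounded sets, *European Journal of Pure and Applied Mathematics*, 6(3), 365–376, 2013.

[2] T. C. Bergstrom. Maximal elements of acyclic relations on compact sets, *Journal of Economic Theory*, 10, 403–404, 1975.

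[3] M. Bianchi, I. V. Konnov and R. Pini. Lexicographic variational inequalities with applications, *Optimization*, 56, 355–367, 2007.

[4] M. Bianchi, I. V. Konnov and R. Pini. Lexicographic and sequential equilibrium problems, *Journal of Global Optimization*, 46, 551–560, 2010.

[5] J.-P. Crouzeix and J. A. Ferland. Criteria for differentiable generalized monotone maps, *Mathematical Programming*, 75, 399–406, 1996.

[6] J.-P. Crouzeix and T. Rapcsák. Integrability of pseudomonotone differentiable maps and the revealed preference problem, *Journal of Convex Analysis*, 12, 431–446, 2005.

[7] A. Daniilidis and N. Hadjisavvas. On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *Journal of Mathematical Analysis and Applications*, 237, 30–42, 1999.

[8] L. De Pascale and P. Pegon. A Rockafellar theorem for cyclically quasi-monotone maps: the regular non-vanishing case, arXiv:2507.09437.

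[9] K. Fan. A minimax inequality and applications, O. Shisha (Ed.), *Inequalities III*, Academic Press, New York, 103–113, 1972.

[10] P. C. Fishburn. On the foundations of game theory: the case of non-Archimedean utilities, *International Journal of Game Theory*, 1, 65–71, 1971.

[11] P. Hartman. *Ordinary Differential Equations*, John Wiley and Sons, New York, 1964.

[12] J. van Heijenoort. On locally convex manifolds, *Communications on Pure and Applied Mathematics*, 5, 223–242, 1952.

[13] L. Hurwicz and M. K. Richter. Ville axioms and consumer theory, *Econometrica*, 47, 603–619, 1979.

[14] R. John. A note on Minty variational inequalities and generalized monotonicity, *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Economics and Mathematical Systems, Vol. 502, Springer, Berlin, 240–246, 2001.

[15] L. B. Jonker and R. D. Norman. Locally convex hypersurfaces, *Canadian Journal of Mathematics*, 25, 531–538, 1973.

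[16] I. V. Konnov. On lexicographic vector equilibrium problems, *Journal of Optimization Theory and Applications*, 118, 681–688, 2003.

[17] I. V. Konnov and D. A. Dyabilkin. Nonmonotone equilibrium problems: coercivity conditions and weak regularization, *Journal of Global Optimization*, 49(4), 575–587, 2011.

[18] M. K. Richter. Revealed preference theory, *Econometrica*, 34, 635–645, 1966.

[19] R. Sacksteder. On hypersurfaces with no negative sectional curvatures, *American Journal of Mathematics*, 82, 609–630, 1960.

[20] W. J. Shafer. Revealed preference cycles and the Slutsky matrix, *Journal of Economic Theory*, 16, 293–309, 1977.
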